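# The Optimal Batch Size for Polynomial-Time Byzantine-Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Yang, Shi and Li (2023) found that, at a fixed computation budget, the best batch size grows with the fraction $\delta$ of Byzantine workers. Their theory minimizes convergence upper bounds for two particular methods. We ask how large the batch must be for any efficient method to learn the model. We study a single neuron with noisy labels and ill-conditioned least squares. If $\mathcal C_0$ is the budget needed without attacks and $\mathcal C$ is the available budget, the answer in both cases is
$$B^*=\tilde\Theta\left(\delta^2\mathcal C_0^2/\mathcal C\right),$$
over the range of budgets stated in Theorem 4. Equivalently, beyond $1/\delta^2$ workers, the speedup from $m$ workers is $\sqrt m/\delta$. The upper bound is unconditional and holds for every fixed Byzantine minority. It follows from a new polynomial-time aggregator for matrices in operator norm. The matching lower bound is proved for low-degree polynomial tests, and extends to all polynomial-time methods under the low-degree hypothesis. We also prove, unconditionally, that the standard definition of a robust aggregator cannot guarantee the $\sqrt m$ gain.

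## 1 Introduction

In Byzantine-robust distributed learning (BRDL), a server trains a model with $m$ workers, a fraction $\delta$ of which may send arbitrary messages. The usual defense is a robust aggregator, whose error is proportional to the variance of the honest messages (Karimireddy et al., 2021). A larger batch lowers this variance, but a fixed budget then pays for fewer batches.

Yang et al. (2023) studied this trade-off for robust momentum SGD (ByzSGDm) and a normalized variant (ByzSGDnm). In their experiments, the batch size with the best test accuracy rises with $\delta$, and so does the minimizer of their bounds on the gradient norm. This leaves open whether large batches are forced by the attack or only by the methods. The lower bounds of Shi et al. (2025) do not decide this, since they concern methods built on a black-box robust aggregator. Statistics alone does not force large batches either. For Gaussian least squares with a small constant fraction of contamination, an inefficient estimator succeeds with $O(d)$ samples and batch size one (Gao, 2020).

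The closest earlier results concern batch size one. Diakonikolas et al. (2024) estimate a covariance matrix robustly and efficiently from about $\delta^2d^{2+\epsilon}+d^{1+\epsilon}$ samples. Diakonikolas et al. (2019) and Adil et al. (2026) give evidence for a quadratic barrier in regression. At the other extreme, one can learn separately on groups of about $1/\delta$ workers and take a median, which needs $B\approx\delta\mathcal C_0$. With $m=d$ workers and constant $\delta$, both routes need $B\approx d$ for least squares. We show that $B\approx\sqrt d$ is the threshold. Learning from untrusted batches was introduced by Qiao and Valiant (2018). Das et al. (2023) and Diakonikolas et al. (2025) use batches for list-decodable regression with well-conditioned covariates, where the obstacle is a Byzantine majority.

Our contributions are the following.

- We show that the standard aggregator guarantee cannot imply that a neuron is learned unless each worker uses $\tilde\Omega(\delta\mathcal C_0)$ samples, for any architecture and any number of workers (Proposition 1).
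- We construct data-poisoning attacks that hide the model from low-degree polynomials when $B\ll\delta^2\mathcal C_0^2/\mathcal C$ (Theorem 1).
- We give a polynomial-time aggregator, CycAgg. On $n\times n$ messages, the Byzantine part of its squared operator-norm error is $\tilde O(\delta(1+n/\sqrt m)/B)$ (Theorem 2).
- We use CycAgg to learn both models at the batch size allowed by the lower bound (Theorems 3 and 4).

## 2 Preliminary

A server and $m$ workers run for $T$ iterations. In each iteration, every worker draws $B$ fresh i.i.d. samples and sends a message. The budget $\mathcal C=TBm$ counts per-sample computations.

An adversary that sees all data drawn so far replaces at most $\delta m$ messages per iteration, where $\delta\le\delta_{\max}<1/2$ is known to the server. The remaining workers form the set $\mathcal G$. The adversary is *static* if $\mathcal G$ never changes and *mobile* otherwise. Our algorithms tolerate both. The server tosses its coins after the messages arrive. We assume $\delta m\ge1$, since otherwise plain averaging suffices.

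We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $|X|_r=(\mathbb E|X|^r)^{1/r}$. The dimension $d$ is large, and all other size parameters are at most polynomial in $d$. The notation $a\lesssim b$ means $a\le b\log^Cd$, where $C$ depends only on fixed constants. "With high probability" means with probability at least $1-d^{-c}$, for any prescribed constant $c$.

**Problem N (single neuron).** Here $x\sim\mathcal N(0,I_d)$, $y\in\{\pm1\}$ and $\mathbb E[y\mid x]=g(\langle v,x\rangle)$ for an unknown unit vector $v$. In the orthonormal Hermite basis, $g=\sum_{j\ge k}\lambda_jh_j$, where $k\ge1$ is fixed and $\lambda=|\lambda_k|>0$. We write $\|g\|_2^2=\sum_j\lambda_j^2$. A method *succeeds* if it returns a unit vector with $|\langle\hat v,v\rangle|\ge1/2$. We set $\mathcal C_0=d^{k/2}/\lambda^2$. For $k\ge2$, this is the attack-free budget of efficient methods (Damian et al., 2024).

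**Problem LS (least squares).** Here $x\sim\mathcal N(0,\Sigma)$ with unknown $I/\kappa\preceq\Sigma\preceq I$, and $y=\langle w^*,x\rangle+\mathcal N(0,\sigma^2)$. The loss is $F(w)=\mathbb E(\langle w,x\rangle-y)^2$. The server knows $\kappa$, $\sigma$ and a bound $F_0\ge F(0)$. For the threshold results we take $F_0=1$ and $\sigma^2=10^{-3}$, and a method *succeeds* if $F(\hat w)\le10^{-2}$. We set $\mathcal C_0=d$. In formulas shared with Problem N, read $k=2$ and $\lambda=\|g\|_2=1$.

Our aggregator applies to any matrix statistic with the following property.

**Assumption 1 (dimension-free moments).** The random matrix $Z\in\mathbb R^{n_1\times n_2}$ has mean $\mu$, and $n_2\ge\max(n_1,d)$. For a constant $\alpha$ and a known $\nu$,
$$|\langle A,Z-\mu\rangle|_r\le r^\alpha\nu\|A\|_F\qquad\text{for all }A\text{ and all }r\ge2.$$

We compare it with the standard notion.

**Definition 1 (robust aggregator; Karimireddy et al., 2021).** Suppose that the honest vectors satisfy $\mathbb E\|u_i-u_j\|^2\le\rho^2$. A $(\delta_{\max},c)$-robust aggregator returns $\hat u$ with
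$$\mathbb E\Big\|\hat u-\frac1{|\mathcal G|}\sum_{i\in\mathcal G}u_i\Big\|^2\le c\delta\rho^2.\tag{1}$$

**Definition 2 (low-degree advantage).** For two laws $\mathbb P,\mathbb Q$ of a data set, let
$$\mathrm{Adv}_D=\sup_f\frac{\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f}{\sqrt{\mathrm{Var}_{\mathbb Q}f}}.$$
Here $f$ ranges over polynomials of degree at most $D$ in the covariates, whose coefficients are arbitrary square-integrable functions of the labels.

The *low-degree hypothesis* for $(\mathbb P,\mathbb Q)$ says that if $\mathrm{Adv}_D=o(1)$ for $D=\log^2d$, then no polynomial-time test has constant advantage. It is unproved, and it is not true of every pair of laws (see Wein, 2025). We use it only in Theorem 4(ii), for the two pairs constructed below.

## 3 Methodology

### 3.1 Effect of Batch Size on Learnability

We begin with the existing framework, which contains ByzSGDm and ByzSGDnm. All proofs are in the appendices.

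**Proposition 1.** *Consider Problem N with $\|g\|_\infty\le1/4$ and $\delta m\ge2$. Let the workers send local momenta of the stochastic gradients of any model and loss with finite gradient variance. Let the server update by any deterministic function of the aggregates. There is a constant $c_k>0$ such that, if*
$$TB\le c_k\,\delta\,\big(d/\log(dT)\big)^{k/2}/\|g\|_2^2,$$
*then one fixed sequence of aggregates satisfies (1) with $c=1$ at every iteration, for all but a $1/d$ fraction of the unit vectors $v$.*

That sequence carries no information about $v$, and the bound does not improve with $m$. Other methods could do better, so we next construct attacks against all methods.

Consider $N$ batches $(X,y)\in\mathbb R^{B\times d}\times\mathbb R^B$. Under $\mathbb Q$, the covariates are standard Gaussian and independent of the labels. The labels are uniform signs in Problem N and standard Gaussian in Problem LS. Under $\mathbb P$, we draw $v$ uniformly from the sphere. The batches are then independent, the labels have the same law as under $\mathbb Q$, and
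$$X=zv^\top+X_0(I-vv^\top),\qquad z\sim\mathcal A_y,$$
where $X_0$ is an independent standard Gaussian matrix. It remains to choose the law $\mathcal A_y$ on $\mathbb R^B$. Put $\delta'=\delta/2$ and $h=1-\delta'$.

**Attack on Problem N.** Assume $\|g\|_\infty\le\delta'$. Let $\theta=1$ with probability $h$, and $\theta=-h/\delta'$ otherwise. Relative to $\mathcal N(0,I_B)$, the law $\mathcal A_y$ has density
$$\mathbb E_\theta\prod_{b=1}^B\big(1+\theta y_bg(z_b)\big).$$
Thus a batch is honest with probability $h$. Otherwise its labels follow a reversed and amplified link.

**Attack on Problem LS.** Take $\Sigma=I-(1-1/\kappa)vv^\top$ and $w^*=\sqrt{\kappa(1-\sigma^2)}\,v$. In an honest batch, $z\mid y\sim\mathcal N(b,s_0I)$, where $b=\sqrt{(1-\sigma^2)/\kappa}\,y$ and $s_0=\sigma^2/\kappa$. If $\|b\|^2>\delta'/14$, let $\mathcal A_y=\mathcal N(0,I)$. Otherwise, with $A=3/\delta'$, let
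$$\mathcal A_y=h\,\mathcal N(b,s_0I)+\pi_1\mathcal N(-Ab,s_0I)+\pi_2\mathcal N(2Ab,s_0I)+\pi_3\mathcal N(0,\Psi),$$
where
$$\pi_1=\tfrac h3(4A^{-1}-A^{-3}),\qquad \pi_2=\tfrac h6(A^{-1}-A^{-3}),\qquad \pi_3=\delta'-\pi_1-\pi_2,$$
$$\pi_3\Psi=\big(1-(1-\pi_3)s_0\big)I-(h+\pi_1A^2+4\pi_2A^2)\,bb^\top.$$

In both attacks, the signal used by attack-free methods cancels. The leading signal that survives comes from pairs of samples in the same batch, and there are about $NB^2$ such pairs. Cancellation by an unbalanced mixture appears in Brennan and Bresler (2020), and moment matching for regression with $B=1$ appears in Diakonikolas et al. (2019).

**Theorem 1.** *Let $N\delta^2\ge1$. In Problem N, assume also $\|g\|_\infty\le\delta/2$ and $B\|g\|_2^2\ge\delta^2$. Put*
$$\gamma=\frac Dd\left(\frac{B\|g\|_2^2\sqrt N}{\delta}\right)^{2/k}.$$
*For both attacks, $\mathrm{Adv}_D^2=O(\gamma)$ whenever $\gamma$ is below a small absolute constant.*

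The next lemma connects this testing bound to learning.

**Lemma 1.** *Let $\delta m\ge\log^2d$. Assume $B\lambda^2\ge400\cdot4^k$ in Problem N, and $\kappa\ge100(B+\log^2d)/\delta$ in Problem LS. Suppose a polynomial-time method succeeds with probability $2/3$ against mobile adversaries. Then a polynomial-time test distinguishes $\mathbb P$ from $\mathbb Q$ with advantage $2/3-o(1)$, using $N=2mT$ batches. For static adversaries, the same holds with $N=2m$ and with $TB$ in place of $B$.*

The replacement of $B$ by $TB$ is unavoidable for a static adversary, since a worker can pool its samples over iterations.

### 3.2 CycAgg

Each honest worker sends the average $Y_i$ of $B$ independent copies of $Z$. Let $\mu+W_i$ be the average that worker $i$ would send if it were honest. We rescale so that $\nu=1$, and put $n=\sqrt{n_1n_2}$.

The first ingredient is the filter of Diakonikolas et al. (2016), with the breakdown analysis of Zhu et al. (2022). It takes a family $\mathcal Q$ of positive semidefinite quadratic forms and a threshold $V$.

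> **Algorithm 1: Filter$(\mathcal Q,V)$**
>
> Set all $c_i=1$, and repeat:
>
> 1. Put $\pi_i=c_i/\sum_jc_j$, $\mu_\pi=\sum_i\pi_iY_i$ and $\Gamma(q)=\sum_i\pi_iq(Y_i-\mu_\pi)$.
> 2. Find $q\in\mathcal Q$ with $\Gamma(q)\ge\frac12\max_{\mathcal Q}\Gamma$.
> 3. If $\Gamma(q)\le2V/(1-2\delta)^2$, return $(c,\mu_\pi)$.
> 4. Put $\psi_i=q(Y_i-\mu_\pi)$ and update $c_i\leftarrow c_i(1-\psi_i/\max_{j:c_j>0}\psi_j)$.

We use two families. The family $\mathcal Q_1$ consists of the forms $q(A)=\mathrm{vec}(A)^\top\Omega\,\mathrm{vec}(A)$ with
$$\Omega\succeq0,\qquad \mathrm{tr}\,\Omega=1,\qquad \Omega_{(a,b),(a',b')}=\Omega_{(a,b'),(a',b)}.$$
This relaxation follows Barak et al. (2012) and Hopkins et al. (2015), and it makes step 2 a semidefinite program. The family $\mathcal Q_2$ consists of the forms $\|A^\top u\|^2$ and $\|Au'\|^2$ for unit vectors $u,u'$. For this family, step 2 is an eigenvalue problem.

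The family $\mathcal Q_1$ suffices for constant $\delta$, but gives the wrong dependence on small $\delta$. The second ingredient corrects this. For even $p$, define
$$\mathrm{cyc}(A_1,\dots,A_p)=\mathrm{tr}(A_1A_2^\top A_3A_4^\top\cdots A_{p-1}A_p^\top).$$
Given disjoint sets of workers $S_1,\dots,S_p$, the *cycle matrix* $K(A)$ has entries $\mathrm{cyc}(A_{i_1},\dots,A_{i_p})$ with $i_l\in S_l$. Its rows are indexed by $(i_1,i_3,\dots)$ and its columns by $(i_2,i_4,\dots)$.

Below, $\bar Y_S$ is the average over $S$. The thresholds $V_1,V_2,\tau$ are the bounds of Lemmas 2 and 4.

> **Algorithm 2: CycAgg**
>
> Let $p$ be the smallest even integer with $p\ge2/\epsilon$.
>
> 1. If $\delta\ge1/(200p)$, or $m\le n_2^\epsilon$, or $n_1=1$, return the mean given by Filter$(\mathcal Q_1,V_1)$.
> 2. Otherwise run Filter$(\mathcal Q_2,V_2)$ and put $S=\{i:c_i\ge1/2\}$.
> 3. Repeat:
>    - Give all workers fresh independent uniform colours in $[p]$. Let $S_l$ be the members of $S$ with colour $l$.
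>    - Put $X_i=Y_i-\bar Y_{S_l}$ for $i\in S_l$. If $\|K(X)\|\le2\tau$, return $\bar Y_S$.
>    - Let $u,u'$ be top unit singular vectors of $K(X)$. Draw a row $I$ with probability $u_I^2$ and a column $J$ with probability $(u'_J)^2$. Delete their $p$ workers from $S$.

Trace powers were used for robust covariance estimation by Diakonikolas et al. (2024), through sum-of-squares proofs. Deletion guided by an eigenvector is from Acharya et al. (2022), and random colouring is from Alon et al. (1995). Here the colouring removes repeated indices from the trace, and centering within each colour cancels the unknown mean exactly.

## 4 Convergence

Assumption 1 with $\nu=1$ is in force in Lemmas 2–4. We first bound the honest messages.

**Lemma 2.** *If $mB\ge n_2$, then with high probability $\|\frac1m\sum_iW_i\|^2\lesssim n_2/(mB)$, and $\max_{q\in\mathcal Q_j}\frac1m\sum_iq(W_i)\le V_j$ for $j=1,2$, where*
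$$V_1\lesssim\frac1B+\frac n{B\sqrt m}+\frac{n_2}{Bm}+\frac{n^2}{B^2m},\qquad V_2\lesssim\frac{n_2}B.$$

**Lemma 3.** *Suppose $\max_{q\in\mathcal Q}\frac1m\sum_iq(W_i)\le V$. Then Algorithm 1 stops after at most $m$ updates, with $\sum_i(1-c_i)\le2\delta m$. At that point, every $q\in\mathcal Q$ satisfies*
$$\Gamma(q)=O(V),\qquad q(\mu_\pi-\mu)=O\Big(q\big(\tfrac1m\textstyle\sum_iW_i\big)+\delta V\Big).$$

The next estimate gives the $\sqrt m$ gain for small $\delta$.

**Lemma 4.** *For fixed disjoint sets $S_1,\dots,S_p$, with high probability $\|K(W)\|\le\tau$, where*
$$\tau\lesssim(\Lambda/B)^{p/2},\qquad\Lambda=m+\sqrt m\,n+n_2.$$

Together these lemmas give the guarantee for the aggregator.

**Theorem 2.** *Fix $\epsilon\in(0,1)$. Suppose that Assumption 1 holds and that*
$$\mathcal E:=\frac1B\left(\delta+\frac{n_2^{1+\epsilon}}m+\delta\sqrt{\frac{n_1n_2}m}\right)\le1.$$
*Then CycAgg runs in polynomial time, and with high probability its output satisfies $\|\hat\mu-\mu\|^2\lesssim\nu^2\mathcal E$. If $\delta$ is bounded below by a positive constant, or if $n_1=1$, then Filter$(\mathcal Q_1,V_1)$ alone achieves this with $\epsilon=0$.*

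We now apply it to learning.

**Theorem 3.** *Fix $\epsilon>0$, or take $\epsilon=0$ if $\delta$ is bounded below by a positive constant. Let*
$$\mathcal E_k=\frac1B\left(\delta+\frac{d^{\lceil k/2\rceil+\epsilon}}m+\frac{\delta\,d^{k/2}}{\sqrt m}\right).$$
*There are polynomial-time methods with the following high-probability guarantees.*

*(a) In Problem N, one iteration gives $1-\langle\hat v,v\rangle^2\lesssim\mathcal E_k/\lambda^2$.*

*(b) In Problem LS, suppose $\mathcal E_2\le\log^{-C}d$ for a large constant $C$. Then $\lceil\log_4(2\kappa)\rceil+t$ iterations give*
$$F(w_t)-\sigma^2\le2^{-t}F_0+\tilde O\left(\sigma^2\Big(\frac\delta B+\frac d{mB}\Big)\right).$$

At a fixed budget, a larger batch means fewer workers or fewer iterations. We therefore call the smallest batch size that permits success optimal.

**Theorem 4 (optimal batch size).** *Consider Problem LS with $\kappa\ge100d$, or Problem N with $\|g\|_\infty\le\delta/2$ and $\|g\|_2=O(\lambda)$. Fix $\epsilon>0$. Let $\mathcal C\ge d^\epsilon\mathcal C_0$ if $k$ is even, and $\mathcal C\ge d^{1/2+\epsilon}\mathcal C_0$ if $k$ is odd. Put*
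$$B^*=\delta^2\mathcal C_0^2/\mathcal C,$$
*and suppose $B^*\lambda^2\ge\log^Cd$ for a large constant $C$.*

*(i) If $B\ge B^*\log^Cd$, a polynomial-time method with $T=O(\log d)$ and $m=\lfloor\mathcal C/(TB)\rfloor\ge1$ succeeds with high probability against every adversary.*

*(ii) Assume the low-degree hypothesis and $\delta m\ge\log^2d$. If $B\le B^*/\log^Cd$, no polynomial-time method with budget $\mathcal C$ succeeds with probability $2/3$ against mobile adversaries, whatever $T$ is. Against static adversaries, the same holds if $TB\le B^*/\log^Cd$.*

The conditions on $g$ hold for every fixed bounded link with exponent $k$, once enough symmetric label noise is added. Part (i) does not need them.

For a fixed number of workers, the threshold is $\delta\mathcal C_0/\sqrt m$ samples per worker. This is smaller than the bound of Proposition 1 by a factor $\sqrt m$. It exceeds the attack-free load $\mathcal C_0/m$ as soon as $m>1/\delta^2$.

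## 5 Conclusion

For two basic learning problems, we determined the optimal batch size of polynomial-time BRDL up to logarithmic factors, assuming the low-degree hypothesis for the lower bound. It increases with the Byzantine fraction, as Yang et al. (2023) proposed, and at a fixed budget the increase is quadratic.

The lower bound for the neuron needs noisy labels. For odd $k$, budgets between $\mathcal C_0$ and $d^{1/2}\mathcal C_0$ remain open. Our methods also send matrices, and we do not know whether messages of size $\tilde O(d)$ can reach the same threshold.

## Appendix A. Proofs for Section 3

Let $\omega=\langle v,v'\rangle$ for independent uniform unit vectors. Its odd moments vanish, and $\mathbb E\omega^t\le(t/d)^{t/2}$ for even $t$. Put $\chi(s)=\sum_j\lambda_j^2s^j$, so that
$$\mathbb E_x\,g(\langle v,x\rangle)g(\langle v',x\rangle)=\chi(\omega),\qquad|\chi(\omega)|\le\|g\|_2^2|\omega|^k.$$

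### A.1 Proof of Proposition 1

We use a vector form of the correlation argument of Feldman et al. (2017). Let $\phi(x,y)$ be vector-valued, with total variance $\sigma_0^2$ under $\mathbb Q$ and $\sigma_v^2$ under the honest law. The honest law has density $1+yg(\langle v,x\rangle)\ge3/4$ relative to $\mathbb Q$, so $\sigma_0^2\le\frac43\sigma_v^2$. The two means differ by
$$\Delta_v=\mathbb E_{\mathbb Q}\big[(\phi-\mathbb E_{\mathbb Q}\phi)\,y\,g(\langle v,x\rangle)\big].$$

Let $\mathcal V$ be a set of directions of measure at least $\eta$, and let $e_v$ be a unit vector along $\Delta_v$. Average $\langle e_v,\Delta_v\rangle$ over $\mathcal V$ and apply Cauchy–Schwarz under $\mathbb Q$. This gives
$$\mathbb E[\|\Delta_v\|\mid\mathcal V]^2\le\sigma_0^2\|g\|_2^2\,\mathbb E[|\omega|^k\mid v,v'\in\mathcal V].$$
For even $t\ge\max(k,4\log(1/\eta))$, Hölder's inequality bounds the last expectation by $(\eta^{-2}\mathbb E\omega^t)^{k/t}\le(et/d)^{k/2}$. Take $\eta=1/(dT)$. Outside a set of measure $\eta$, we then have $\|\Delta_v\|\le\zeta\sigma_v$, where
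$$\zeta^2=O\big(\|g\|_2^2(\log(dT)/d)^{k/2}\big).$$

Now let each aggregate be the expected local momentum under $\mathbb Q$. This defines deterministic iterates that do not depend on $v$. For all but a $1/d$ fraction of $v$, the bound above holds for the gradients at all $T$ iterates.

Suppose a momentum gives weight $\beta_s$ to iteration $s$, where the honest per-sample variance is $\sigma_s^2$. The momentum then has variance $U=\sum_s\beta_s^2\sigma_s^2/B$, and $\rho^2\ge2U$. The left side of (1) is at most
$$\Big(\zeta\sum_s|\beta_s|\sigma_s\Big)^2+\frac U{|\mathcal G|}\le\Big(\zeta^2TB+\frac2m\Big)U\le2\delta U\le\delta\rho^2.\qquad\square$$

### A.2 Proof of Theorem 1

**A general bound.** For multi-indices $\mathbf j\in\mathbb N^B$, let $h_{\mathbf j}$ be the orthonormal Hermite polynomials. Define
$$a_t=\mathbb E_y\sum_{|\mathbf j|=t}\big(\mathbb E_{\mathcal A_y}h_{\mathbf j}\big)^2,\qquad\Phi(s)=\sum_ta_ts^t.$$
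Given $v$, the degree-$t$ part of the likelihood ratio of one batch is $\sum_{|\mathbf j|=t}(\mathbb E_{\mathcal A_y}h_{\mathbf j})h_{\mathbf j}(Xv)$. Also,
$$\mathbb E_{\mathbb Q}\,h_{\mathbf j}(Xv)h_{\mathbf j'}(Xv')=\omega^{|\mathbf j|}\mathbf 1_{\mathbf j=\mathbf j'}.$$
Parseval's identity therefore gives, as in Mao and Wein (2021),
$$\mathrm{Adv}_D^2=\sum_{t=1}^D\mathbb E[\omega^t]\cdot[s^t]\Phi(s)^N,$$
where $[s^t]$ extracts a coefficient.

For a suitable $\Theta$, we will show that
$$a_t=0\quad(0<t<2k),\qquad a_t\le\delta^2\Theta^t\quad(t\ge2k).\tag{2}$$
A nonzero term of $[s^t]\Phi^N$ then involves $\ell\le t/(2k)$ batches. There are at most $N^\ell$ ways to choose them, and $t$ has at most $2^t$ compositions. Since $N\delta^2\ge1$,
$$[s^t]\Phi^N\le(2\Theta)^t(N\delta^2)^{t/(2k)}.$$
Hence $\mathrm{Adv}_D^2\le\sum_{t\ge2}\zeta^t$, with $\zeta=2\Theta(N\delta^2)^{1/(2k)}\sqrt{D/d}$. Both values of $\Theta$ below give $\zeta^2=O(\gamma)$, which proves the theorem.

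**Problem N.** Expanding the density over subsets of the batch gives
$$\Phi(s)=\sum_j\binom Bj(\mathbb E\theta^j)^2\chi(s)^j.$$
We have $\mathbb E\theta=0$ and $(\mathbb E\theta^j)^2\le\delta^2(4/\delta^2)^j$. The coefficient $[s^t]\chi^j$ is at most $\|g\|_2^{2j}$, and it vanishes for $t<kj$. Since $\sum_{j\ge2}1/j!<1$, condition (2) holds with $\Theta^k=4B\|g\|_2^2/\delta^2\ge1$.

**Problem LS.** Labels with $\|b\|^2>\delta'/14$ contribute nothing to $a_t$ for $t>0$. For the other labels, direct calculation gives
$$h-\pi_1A+2\pi_2A=0,\qquad h-\pi_1A^3+8\pi_2A^3=0,$$
$$\pi_3\ge\delta'/2,\qquad h+\pi_1A^2+4\pi_2A^2\le7/\delta'.$$
The inequalities imply $0\prec\Psi\preceq(2/\delta')I$. The identities make the first and third moment tensors of $\mathcal A_y$ vanish. Its second moment is $I$ by the choice of $\Psi$. Hence $a_1=a_2=a_3=0$.

For a one-dimensional law $\mathcal N(\beta,1+\xi)$, Mehler's formula gives
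$$\sum_t(\mathbb Eh_t)^2s^t=(1-s^2\xi^2)^{-1/2}\exp\frac{s\beta^2}{1-s\xi}\qquad(|s\xi|<1).$$
Consider $\mathcal N(\beta,I+\Xi)$ on $\mathbb R^B$, where $\|\beta\|^2\le L$, $\|\Xi\|\le L$ and $L\ge1$. The sum of its squared Hermite coefficients of degree $t$ is rotation invariant, so we may diagonalize $\Xi$. At $s=1/(4L\sqrt B)$, the product of the $B$ generating functions is at most $(16/15)^{1/2}e^{1/3}<2$. That sum is therefore at most $2(4L\sqrt B)^t$.

We can take $L=1$ for the honest component and $L=6/\delta$ for the others. For $t\ge2$, the triangle inequality gives
$$\sqrt{a_t}\le\sqrt2\,(4\sqrt B)^{t/2}\big(1+\tfrac\delta2(6/\delta)^{t/2}\big)\le\sqrt2\,\delta\,(24\sqrt B/\delta)^{t/2}.$$
So (2) holds with $k=2$ and $\Theta=48\sqrt B/\delta$. $\square$

### A.3 Proof of Lemma 1

In Problem LS, the bound $\Pr(\|y\|^2>2B+3u)\le e^{-u}$ shows that, with probability $1-o(1)$, no batch has $\|b\|^2>\delta'/14$. Up to total variation $o(1)$, both attacks therefore poison each batch independently with probability $\delta/2$. By Chernoff's bound, with probability $1-o(1)$ no iteration has more than $\delta m$ poisoned batches.

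Simulate the method on half of the batches. In the static case, give each worker one batch of size $TB$ to use over all iterations. Then apply the following check to each remaining batch.

- In Problem N, check whether $|B^{-1/2}\sum_by_bh_k(\langle\hat v,x_b\rangle)|>10$. The normalized sum has variance at most one, both under $\mathbb Q$ and in an honest batch. Its mean is zero under $\mathbb Q$. After a successful run, its mean in an honest batch has magnitude at least $2^{-k}\lambda\sqrt B\ge20$.
- In Problem LS, check whether the first sample has $|y-\langle\hat w,x\rangle|\le0.3$. Under $\mathbb Q$, the residual is centered Gaussian with variance at least one. After a successful run, its variance in an honest batch is at most $0.01$.

Each check passes with probability at most $0.25$ under $\mathbb Q$. Under $\mathbb P$, after a successful run, it passes with probability at least $0.7$. A majority vote gives the test. $\square$

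## Appendix B. Proofs for Section 4

Let $r=C\log d$ for a large constant $C$. By Markov's inequality, a bound on $|X|_r$ also bounds $|X|$ with high probability, up to a factor $e$.

We use Theorem A.1 of Chen et al. (2012), together with symmetrization and Hermitian dilation, in the following form. For polynomially many independent matrices $A_i$ of polynomial size,
$$\Big|\big\|\textstyle\sum_iA_i\big\|\Big|_r\lesssim\big\|\sum_i\mathbb EA_i\big\|+\max_i\big|\|A_i\|\big|_r\qquad\text{if all }A_i\succeq0,\tag{3}$$
$$\Big|\big\|\textstyle\sum_iA_i\big\|\Big|_r\lesssim s+\max_i\big|\|A_i\|\big|_r\qquad\text{if all }\mathbb EA_i=0,\tag{4}$$
where $s^2=\max(\|\sum_i\mathbb EA_iA_i^\top\|,\|\sum_i\mathbb EA_i^\top A_i\|)$. The scalar case of (4) gives
$$|\langle A,W_i\rangle|_r\lesssim\|A\|_F/\sqrt B.\tag{5}$$

### B.1 Proof of Lemma 2

Put $\tilde Z=Z-\mu$. Assumption 1 gives
$$\|\mathbb E\tilde Z\tilde Z^\top\|=O(n_2),\qquad\|\mathbb E\tilde Z^\top\tilde Z\|=O(n_1),\qquad\|\mathrm{Cov}(\mathrm{vec}\,\tilde Z)\|=O(1).$$
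With Minkowski's inequality, it also gives $\big|\|\tilde Z\|_F\big|_r\lesssim n$. By (4), a sum $U$ of $j$ independent copies of $\tilde Z$ satisfies
$$\big|\|U\|\big|_r\lesssim\sqrt{jn_2}+n.\tag{6}$$
Taking $j=mB\ge n_1$ proves the first claim. Taking $j=B$ and applying (3) bounds both $\|\sum_iW_iW_i^\top\|$ and $\|\sum_iW_i^\top W_i\|$ by $\tilde O(mn_2/B+n^2/B^2)$. Since $n_1\le mB$, this gives $V_2$.

For $q\in\mathcal Q_1$, let $q(A,A')$ be the associated bilinear form. By the symmetry of $\Omega$, it is the inner product of $\Omega$ with a fixed column permutation of $A\otimes A'^\top$. Since $\Omega$ has nuclear norm one,
$$\sum_iq(A_i,A_i')\le\Big\|\sum_iA_i\otimes A_i'^\top\Big\|.$$
Write $BW_i=\sum_b\tilde Z_{ib}$. For a uniformly random $J\subseteq[B]$, let $U_i$ and $U_i'$ be the partial sums over $J$ and its complement. Then
$$B^2\sum_iq(W_i)=\sum_{i,b}q(\tilde Z_{ib})+4\,\mathbb E_J\sum_iq(U_i,U_i').$$
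Uniformly in $q$, the right side is at most
$$\Big\|\sum_{i,b}\mathrm{vec}(\tilde Z_{ib})\mathrm{vec}(\tilde Z_{ib})^\top\Big\|+4\,\mathbb E_J\Big\|\sum_iU_i\otimes U_i'^\top\Big\|.$$

By (3), the first term has $L^r$ norm $\lesssim mB+n^2$. For fixed $J$, the summands of the second term are independent and centered, with $s^2=O(mB^2n_1n_2)$. By (4) and (6), that term has $L^r$ norm $\lesssim\sqrt m\,Bn+Bn_2+n^2$. Dividing by $mB^2$ gives $V_1$. $\square$

### B.2 Proof of Lemma 3

Each update sets a positive weight to zero, so there are at most $m$ updates. We show by induction that the honest workers have lost no more weight than the Byzantine workers.

This invariant implies that the total loss is at most $2\delta m$ and that the honest weight is at least $(1-2\delta)m$. It also implies that the Byzantine share $\beta$ of $\pi$ is at most $\delta$.

Let $\mu_{\mathcal G}$ be the weighted honest mean. The variance between the two groups is at most the total variance, so
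$$(1-\beta)\,q(\mu_{\mathcal G}-\mu_\pi)\le\beta\,\Gamma(q).\tag{7}$$
Therefore
$$\sum_{i\in\mathcal G}\pi_i\psi_i=\sum_{i\in\mathcal G}\pi_iq(Y_i-\mu_{\mathcal G})+(1-\beta)q(\mu_{\mathcal G}-\mu_\pi)\le\frac V{1-2\delta}+\delta\,\Gamma(q).$$
Whenever an update occurs, this is at most $\Gamma(q)/2$. So the invariant is preserved.

At termination, $\max_{\mathcal Q}\Gamma=O(V)$, and (7) gives $q(\mu_\pi-\mu_{\mathcal G})=O(\delta V)$. Put $\ell_i=1-c_i$ on $\mathcal G$ and $\ell_i=1$ elsewhere. Then
$$\mu_{\mathcal G}-\mu=\frac{\sum_iW_i-\sum_i\ell_iW_i}{\sum_{i\in\mathcal G}c_i}.$$
Since $\sum_i\ell_i^2\le2\delta m$, Cauchy–Schwarz gives $q(\sum_i\ell_iW_i)\le2\delta m^2V$. $\square$

### B.3 Proof of Lemma 4

We iterate a linear matrix inequality, in the spirit of Bandeira et al. (2025). Let $L$ be a fixed linear matrix-valued map, and let brackets denote vertical stacking. Let $E_{ab}$ be the matrix units and $W$ a copy of $W_1$. For every vector $z$, (5) gives
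$$\mathbb E\|L(W)z\|^2\lesssim B^{-1}\sum_{a,b}\|L(E_{ab})z\|^2.$$
Applying (3) with exponent $r/2$ to the matrices $L(W_i)^\top L(W_i)$ yields
$$\Big|\big\|[L(W_i)]_{i\in S_l}\big\|\Big|_r\lesssim\sqrt{m/B}\,\big\|[L(E_{ab})]_{a,b}\big\|+\big|\|L(W)\|\big|_r.\tag{8}$$

Apply (8) to each of the $p$ positions in turn, conditionally on the others. At even positions, apply it to the transpose. We obtain
$$\big|\|K(W)\|\big|_r\lesssim\sum_{O\subseteq[p]}(m/B)^{|O|/2}\,\big|\|K_O\|\big|_r.$$
The entries of $K_O$ are values of $\mathrm{cyc}$. Each position outside $O$ holds one independent copy of $W$. Each position $l\in O$ holds $E_{a_lb_l}$, where $(a_l,b_l)$ belongs to the row index for odd $l$ and to the column index for even $l$.

Suppose $O\ne\emptyset$. The positions in $O$ cut the cycle into $|O|$ gaps. A gap of length $\ell$ carries a product $P$ of $\ell$ independent copies of $W$, alternately transposed. An entry of $K_O$ is a product of one entry from each $P$, and each free index occurs in exactly one factor. Up to permutations, $K_O$ is therefore a Kronecker product. Each factor is some $P$, its transpose, or $P$ reshaped into a vector.

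Assign one factor $\sqrt{m/B}$ to each gap. We claim that a gap of length $\ell$ then contributes $\lesssim(\Lambda/B)^{(\ell+1)/2}$.

If $\ell=0$, the two endpoints have opposite parity. The factor is an identity matrix, which has norm one, and $m\le\Lambda$ proves the claim.

If $\ell\ge1$, the factor has norm at most $\|P\|_F$. By (5) and Minkowski's inequality,
$$\big|\|AW\|_F\big|_r\lesssim\sqrt{n_2/B}\,\|A\|_F,\qquad\big|\|AW^\top\|_F\big|_r\lesssim\sqrt{n_1/B}\,\|A\|_F.$$
Starting from an identity matrix and iterating gives
$$\sqrt m\,B^{\ell/2}\big|\|P\|_F\big|_r\lesssim
\begin{cases}\sqrt m\,n^{(\ell+1)/2}\le(\sqrt m\,n)^{(\ell+1)/2},&\ell\text{ odd},\\[2pt]
\sqrt m\,n^{\ell/2}\sqrt{n_2}\le(\sqrt m\,n)^{\ell/2}\sqrt{n_2},&\ell\ge2\text{ even}.\end{cases}$$
Both bounds are at most $\Lambda^{(\ell+1)/2}$, which proves the claim.

Different gaps are independent, and the numbers $\ell+1$ sum to $p$. Each nonempty $O$ thus contributes $\lesssim(\Lambda/B)^{p/2}$.

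Finally, $K_\emptyset=\langle P,W\rangle$ for a product $P$ of length $p-1$. By (5) and the same product estimate, its $L^r$ norm is $\lesssim(n/B)^{p/2}$. $\square$

### B.4 Proof of Theorem 2

The assumption $\mathcal E\le1$ gives $mB\ge n_2$, so Lemma 2 applies.

**The first branch.** The family $\mathcal Q_1$ contains $(u^\top Au')^2$ for all unit vectors $u,u'$, and each of its members satisfies $q(A)\le\|A\otimes A^\top\|=\|A\|^2$. Let $\mathcal E^\circ$ be $\mathcal E$ with $\epsilon=0$. Lemmas 2 and 3 give
$$\|\hat\mu-\mu\|^2\lesssim\mathcal E^\circ+\frac{\delta n^2}{B^2m}.$$
The last term is at most $(\mathcal E^\circ)^2/\delta$, which suffices when $\delta$ is bounded below. If $n_1=1$, it is at most $n_2/(mB)$. If $m\le n_2^\epsilon$, it is at most $m(n_2/(mB))^2\le\mathcal E$.

**Events for the second branch.** Now $\delta<1/(200p)$ and $m>n_2^\epsilon$. By Lemma 3, step 2 removes at most $4\delta m$ workers. Every later set $S$ satisfies
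$$\sum_{i\in S}q(Y_i-\bar Y_S)\le\sum_{i\in S}q(Y_i-\mu_\pi)\le2m\Gamma(q)\lesssim mn_2/B\qquad(q\in\mathcal Q_2).\tag{9}$$

Let $L_0=\lceil32\delta m+Cp^2\log d\rceil$. During the first $L_0$ passes of the loop, at most $5\delta m+pL_0$ workers lie outside $S\cap\mathcal G$. This number is at most $m/2$, and it is $\lesssim\delta m$.

The colours in each pass are independent of the data and of the current $S$. With high probability, the following hold in all of these passes.

1. $\|K(W)\|\le\tau$ on the full colour classes, and hence on their subsets. This is Lemma 4.
2. Each $S_l$ contains at least $m/(4p)\ge\delta m$ honest workers. This follows from Chernoff's bound.
3. Consider the families $\{Y_i-\bar Y_S\}_{i\in S}$, $\{Y_i-\bar Y_S\}_{i\in S\setminus\mathcal G}$ and $\{W_i\}_{i\notin S\cap\mathcal G}$. In each, the sum over any one colour is within $\tilde O(\sqrt{mn_2/B})$ of $1/p$ times the total. This follows from (4), using (9) and Lemma 2.

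**The loop stops within $L_0$ passes.** Suppose $\|K(X)\|>2\tau$. Let $H_l$ be the orthogonal projection of $\mathbb R^{S_l}$ onto the vectors that are supported on $\mathcal G$ and sum to zero. Let $H$ and $H'$ be the tensor products of the $H_l$ over odd and even $l$, respectively.

For $z$ in the range of $H_l$, we have $\sum_iz_iX_i=\sum_iz_iW_i$. By multilinearity, $HK(X)H'=HK(W)H'$. Hence
$$\|K(X)\|=u^\top K(X)u'\le\tau+\|K(X)\|\big(\|u-Hu\|+\|u'-H'u'\|\big),$$
and so
$$\|u-Hu\|^2+\|u'-H'u'\|^2\ge1/8.\tag{10}$$

View $u$ and $u'$ as tensors. Because $\sum_{i\in S_l}X_i=0$, each of their fibres $z$ along position $l$ sums to zero. By event 2,
$$\|z-H_lz\|^2=\sum_{i\notin\mathcal G}z_i^2+\frac{(\sum_{i\notin\mathcal G}z_i)^2}{|S_l\cap\mathcal G|}\le2\sum_{i\notin\mathcal G}z_i^2.$$
Commuting projections satisfy $I-\prod_lH_l\preceq\sum_l(I-H_l)$. Summing over fibres and positions, the left side of (10) is thus at most twice the expected number of Byzantine workers deleted in the pass. That expectation is at least $1/16$.

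Each pass deletes at most $p$ workers. Apply the Azuma–Hoeffding inequality to the numbers of Byzantine deletions, setting the number to one once the loop has stopped or an event has failed. Except with probability $e^{-L_0/(512p^2)}$, a run of $L_0$ passes without stopping would delete at least $L_0/32>\delta m$ Byzantine workers. This is impossible.

**The output is accurate.** We need one deterministic fact. If $\|pM_l-M\|\le\vartheta$ for all $l$, then
$$\|M\|\le4p\,n_1^{1/p}\vartheta+2p\,|\mathrm{cyc}(M_1,\dots,M_p)|^{1/p}.\tag{11}$$
To prove it, let $s\ge\|M\|$ be the Schatten $p$-norm of $M$, so that $s^p=\mathrm{cyc}(M,\dots,M)$. Hölder's inequality for Schatten norms gives
$$|p^p\,\mathrm{cyc}(M_1,\dots,M_p)-s^p|\le(s+n_1^{1/p}\vartheta)^p-s^p.$$
If $s>4pn_1^{1/p}\vartheta$, the right side is at most $(e^{1/4}-1)s^p\le s^p/2$. This proves (11).

In the final pass, put
$$M=\sum_{i\in S\setminus\mathcal G}(Y_i-\bar Y_S),\qquad M_l=\sum_{i\in S_l\setminus\mathcal G}X_i.$$
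Then
$$M_l=\sum_{i\in S_l\setminus\mathcal G}(Y_i-\bar Y_S)-\frac{|S_l\setminus\mathcal G|}{|S_l|}\sum_{i\in S_l}(Y_i-\bar Y_S),$$
so event 3 allows $\vartheta\lesssim\sqrt{mn_2/B}$. Evaluating $K(X)$ on tensor products of indicator vectors gives $|\mathrm{cyc}(M_1,\dots,M_p)|\le2\tau(\delta m)^{p/2}$. By (11),
$$\|M\|^2\lesssim\frac{mn_2^{1+\epsilon}}B+\frac{\delta m\Lambda}B\lesssim m^2\mathcal E.$$

The same bound holds for $M'=\sum_{i\notin S\cap\mathcal G}W_i$. To see this, split the sum by colour, use events 1 and 3, and recall that it has $\lesssim\delta m$ terms. Finally,
$$\bar Y_S-\mu=\frac{M-M'+\sum_{i=1}^mW_i}{|S\cap\mathcal G|}.$$
The denominator is at least $m/2$, so Lemma 2 completes the error bound. The loop makes at most $m$ passes, on matrices with at most $m^p$ entries, so the running time is polynomial. $\square$

### B.5 Proof of Theorem 3

**(a)** We unfold the Hermite tensor, as in Wang et al. (2024). Let $\mathcal H_k(x)$ be the symmetric tensor with $\langle\mathcal H_k(x),u^{\otimes k}\rangle=h_k(\langle u,x\rangle)$ for unit $u$. Let $Z$ be $y\mathcal H_k(x)$, arranged as a $d^{\lfloor k/2\rfloor}\times d^{\lceil k/2\rceil}$ matrix. Its mean is the rank-one unfolding of $\lambda_kv^{\otimes k}$.

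We have $\mathbb E\langle A,\mathcal H_k(x)\rangle^2\le\|A\|_F^2$. Gaussian hypercontractivity therefore gives Assumption 1 with $\alpha=k/2$ and $\nu=2$. Theorem 2, applied with a suitably smaller $\epsilon$, gives $\|\hat\mu-\mu\|^2\lesssim\mathcal E_k$. If $\mathcal E_k>1$, the claim is trivial.

By Wedin's perturbation bound, the top right singular vector of $\hat\mu$ is within $O(\|\hat\mu-\mu\|/\lambda)$ of $\pm v^{\otimes\lceil k/2\rceil}$. Reshape it into a matrix with $d$ rows, and let $\hat v$ be its top left singular vector. A second application of the same bound proves (a).

**(b)** The first stage builds a preconditioner by repeated covariance estimation, as in Cheng et al. (2019). Start with $P=I$, and maintain $\Sigma_P:=P\Sigma P^\top\preceq I$.

The statistic $Z=Pxx^\top P^\top$ satisfies Assumption 1 with $\alpha=1$ and $\nu=\sqrt2$. After symmetrizing the output of Theorem 2, we have $\|\hat\Sigma-\Sigma_P\|\le1/8$. With $\kappa_P=1/\lambda_{\min}(\Sigma_P)$, it follows that
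$$\Sigma_P\preceq\hat\Sigma+I/8\preceq(1+\kappa_P/4)\Sigma_P.$$
The update $P\leftarrow(\hat\Sigma+I/8)^{-1/2}P$ therefore preserves $\Sigma_P\preceq I$, and replaces $\kappa_P$ by at most $1+\kappa_P/4$. After $\lceil\log_4(2\kappa)\rceil$ iterations, $I/2\preceq\Sigma_P\preceq I$.

The second stage is preconditioned gradient descent from $w_0=0$. Put $\Delta_t=\Sigma^{1/2}(w_t-w^*)$. We maintain a known bound $R_t\ge\|\Delta_t\|^2=F(w_t)-\sigma^2$, starting from $R_0=F_0$.

The vector $Px(\langle w_t,x\rangle-y)$ has mean $P\Sigma(w_t-w^*)$. It satisfies Assumption 1 with $n_1=1$, $\alpha=1$ and $\nu=4\sqrt{R_t+\sigma^2}$. By Theorem 2, its aggregate $\hat g_t$ has error $e_t$ with
$$\|e_t\|^2\le\eta(R_t+\sigma^2),\qquad\eta\lesssim(\delta+d/m)/B.$$
The hypothesis on $\mathcal E_2$ ensures $\eta\le1/24$.

Set $w_{t+1}=w_t-P^\top\hat g_t$. Then
$$\Delta_{t+1}=(I-\Sigma^{1/2}P^\top P\Sigma^{1/2})\Delta_t-\Sigma^{1/2}P^\top e_t,$$
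and hence
$$\|\Delta_{t+1}\|^2\le\big(\tfrac12\|\Delta_t\|+\|e_t\|\big)^2\le\tfrac13R_t+4\eta(R_t+\sigma^2).$$
We may take $R_{t+1}=R_t/2+4\eta\sigma^2$, which gives $R_t\le2^{-t}F_0+8\eta\sigma^2$. Each iteration uses fresh samples, so Theorem 2 applies conditionally on the past. A union bound finishes the proof. $\square$

### B.6 Proof of Theorem 4

**(i)** Use Theorem 3 with $\epsilon/2$. Take $T=1$ in Problem N and $T=O(\log\kappa)=O(\log d)$ in Problem LS. Since $m=\Theta(\mathcal C/(TB))$,
$$\frac{\mathcal E_k}{\lambda^2}=O\left(\frac\delta{B\lambda^2}+Td^{-\epsilon/2}+\sqrt{\frac{TB^*}B}\right).$$
For large $C$, this is below any prescribed negative power of $\log d$. Theorem 3 then gives success.

**(ii)** Consider a mobile adversary, and put $N=2\mathcal C/B$. Since $B\le B^*$ and $\mathcal C\ge\mathcal C_0$, we have $N\delta^2\ge1$. In Problem LS, $1\le B^*\le\delta^2d$, so $\kappa\ge100d$ satisfies the condition of Lemma 1. For $D=\log^2d$ and large $C$, Theorem 1 gives
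$$\mathrm{Adv}_D^2=O\big(D\,(B/B^*)^{1/k}\big)=o(1).$$
By Lemma 1, a successful method would contradict the low-degree hypothesis.

In Problem N, this argument needs $B\lambda^2\ge400\cdot4^k$. For smaller $B$, use the attack with the least multiple $B'$ of $B$ that meets this condition. We still have $B'=O(B^*/\log^Cd)$, so Theorem 1 applies as before. Split the training batches into pieces of size $B$, and assign the pieces to workers and iterations at random. Chernoff bounds, with and without replacement, show that with probability $1-o(1)$ every iteration has at most $\delta m$ poisoned pieces. The checks of Lemma 1 are run on the unsplit remaining batches.

For a static adversary, repeat the argument with one batch of size $TB$ per worker. $\square$
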